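# The Gains from Learning and Screening Do Not Multiply: Bounds on the Value of Dynamic Pay under an Additive Global Factor

Claude

*Autonomous unpublished manuscript*

## Abstract

A gig economy platform with $m$ requests makes sequential take-it-or-leave-it offers to $n>m$ workers. Each reservation wage is the sum of an i.i.d. individual factor with finite support and an unknown global factor. Changing pay between offers serves two purposes: learning the global factor and screening for inexpensive workers. We ask whether the two gains compound, and show that they only add. For every prior, optimal dynamic pay earns at most the profit of static pay set with knowledge of the global factor, plus $1-m/n$ times the profit of static pay set *without* that knowledge. The bound also holds for clairvoyant dynamic pay, and for this benchmark the constant is best possible when requests never cancel. When a rejected request cancels with probability $q<1$ and the global factor takes $S$ values, we find the exact worst-case ratio of clairvoyant to static profit for every $m<n$. Over all market sizes, the worst-case ratio of Bayes-optimal to static profit is $S+(1-\sqrt q)/(1+\sqrt q)$. Additivity is essential: under a multiplicative global factor the gains can multiply.

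**Key words:** Gig economy, static pricing, value of flexibility, value of information, correlated reservation wages

## 1 Introduction

Offering every worker the same pay is easy to explain and gives nobody a reason to wait for a better offer. A platform that abandons such a rule can gain in two ways. It can *learn*, by adjusting pay to the market conditions that responses reveal. It can also *screen*, by making low offers while workers are plentiful and raising pay when they become scarce.

Delarue, Lian, and Qin (henceforth DLQ) propose a model with both effects, in which an unknown global factor shifts all reservation wages by the same amount. They call the difference between optimal dynamic and optimal static profit the value of flexibility, and they give conditions under which it is zero or positive. We ask how large it can be. In particular, does learning amplify the gain from screening?

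Existing bounds suggest that it does. With a known wage distribution and no cancellations, screening can multiply profit by $2-m/n$ (Dütting et al. 2016). Knowing which of $S$ market states prevails can multiply static profit by $S$. A platform that learns the state can then screen within it, so these results give the bound $S(2-m/n)$.

We show that the product can be replaced by the sum $S+1-m/n$. This follows from an inequality that holds for every prior:

$$\text{dynamic profit}\ \le\ \text{informed static profit}+\Big(1-\frac mn\Big)\times\text{uninformed static profit}.$$

Applying the known bound state by state would put *informed* static profit in the last term. Informed profit can exceed uninformed profit by an arbitrarily large factor. Our inequality remains true if the dynamic platform is told the global factor. Without cancellations, its constant is then exact, and it also covers optimal auctions.

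The reason is that screening is valuable only when different pay levels are close competitors. As an additive global factor falls, the best pay level moves through the worker types in one direction, so each contest between levels occurs only once. We charge each contest to an interval of acceptance probabilities. We then show that the total charge is at most that of a single contest spanning the whole range.

We also quantify the effect of cancellations. They reduce the worst-case screening ratio over all market sizes from $2$ to $2/(1+\sqrt q)$. For a global factor with $S$ values, we obtain the exact worst-case ratio of clairvoyant to static profit for all $m<n$ and $q<1$. For arbitrary priors with $q>0$, we determine the best constant in the inequality above within a factor $\pi^2/6$.

Section 2 discusses related work and Section 3 sets up the model. Sections 4 and 5 treat known and unknown global factors, and Section 6 shows that additivity is needed. Proofs are in the appendices.

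## 2 Related literature

**Static versus dynamic prices.** Gallego and van Ryzin (1994) show that a fixed price is asymptotically optimal under regular demand. The closest result to ours is that of Dütting et al. (2016). For $m$ units and $n$ i.i.d. buyers with an arbitrary known distribution, they prove that the ratio of dynamic to static revenue, and of optimal auction to static revenue, is at most $2-m/n$, and that this is tight. Their result corresponds to our model with a known global factor and $q=0$. Our examples extend the standard one in that literature, which pairs a rare, very profitable type with a common one. Alaei et al. (2019) treat independent, non-identical buyers.

**The value of market information.** Comparing informed and uninformed static pay is a question of third-degree price discrimination. Bounds in terms of the number of markets, and equal-revenue examples attaining them, are well known; see Malueg and Snyder (2006), Elmachtoub et al. (2021), and Bergemann et al. (2022). Jin and Li (2026) study the loss from using few price levels. We claim no novelty for the information term in our bounds. Our subject is its interaction with screening.

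**Sequential offers with correlated or shifted values.** Lazear (1986) studies price adjustment as a way to learn a common value. Additive common components appear in Chawla et al. (2015) and in the prophet inequalities of Immorlica et al. (2020). Penumatsa and Udwani (2026) study sequential pricing with deadlines and correlated buyers, benchmarked against the best sequential policy. Ma et al. (2026) study the order in which to approach workers whose costs have known individual shifts. To our knowledge, earlier work does not bound the screening gain of an informed firm by the static profit of an uninformed one.

**Tools.** We use the convex hull filtering of DLQ, feasibility constraints of the kind introduced by Border (1991), and the ironing of Myerson (1981) in the quantile form of Bulow and Roberts (1989).

## 3 Model Description

### 3.1 Basic Assumptions

We use the model of DLQ, with an arbitrary prior in place of their two-point prior. There are $m$ requests, each worth $v$, and $n$ workers, with $1\le m<n$. Worker $i$ has reservation wage $W_i+C$. The $W_i$ are i.i.d., with distribution function $F$ and support $0\le w_1<\dots<w_K$. The global factor $C\ge0$ is independent of them. The platform knows both distributions.

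Each worker receives at most one offer, and accepts pay $p$ when $p\ge W_i+C$. An acceptance serves one request and earns $v-p$. After a rejection, the request cancels with probability $q\in[0,1)$. The process ends when requests or workers run out.

### 3.2 Four Profits

We compare the optimal expected profits of four platforms.

| | Knows only the prior | Observes $C$ at the start |
|---|---|---|
| One pay for all workers | $V_s$ | $V^{\rm info}$ |
| Pay depends on history | $V^*$ | $V^{\rm clair}$ |

Since $V^*\le V^{\rm clair}$, the value of flexibility satisfies

$$V^*-V_s\ \le\ \underbrace{V^{\rm info}-V_s}_{\text{information gain}}+\underbrace{V^{\rm clair}-V^{\rm info}}_{\text{screening gain}} .$$

We exclude $m\ge n$ because the screening gain is then zero (DLQ, Theorem 2).

### 3.3 Static Pay

An offer accepted with probability $x$ *clears* a request, by service or cancellation, with probability $s=q+(1-q)x$. If this offer is made throughout, the expected numbers of cleared requests, offers made, and served requests are, by Wald's identity,

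$$B(s)=\mathbb E\min\{\mathrm{Bin}(n,s),m\},\qquad T(s)=\frac{B(s)}s,\qquad N(s)=xT(s)=\frac{B(s)-qT(s)}{1-q},$$

where $T(0)=n$. Define

$$T_0=T(q),\qquad \rho=\frac m{T_0}\in(q,1),\qquad \gamma=\frac{(1-\rho)(\rho-q)}{\rho(1-q)}. \tag{1}$$

Here $T_0$ is the expected number of workers reached if all of them reject, so $\rho$ is an effective ratio of demand to supply. When $q=0$, we have $\rho=m/n$ and $\gamma=1-m/n$.

## 4 The Value of Dynamic Pay with Known Global Factor

We first isolate screening. Throughout, "best possible" refers to a supremum over $v$, $F$, and the permitted distributions of $C$.

**Theorem 1.** *If $C$ is deterministic, then $V^*\le(1+\gamma)V_s$. The constant is best possible for every $m<n$ and $q\in[0,1)$, and*

$$\sup_{m<n}\,(1+\gamma)=\frac2{1+\sqrt q}.$$

The expression for $\gamma$ peaks at $\rho=\sqrt q$. With fewer workers there is little room to screen. With more, cancellations become the main constraint, and a single pay level handles them well. This quantifies DLQ's observation that flexibility matters most at intermediate supply.

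The square root makes even modest impatience important. At $q=0.1$, the ratio is below $1.52$ in every market. At $m=2$, $n=20$, $q=0.1$, the initial state of DLQ's simulations, the worst-case ratio is about $1.25$, compared with $1.9$ without cancellations.

## 5 The General Case: Unknown Global Factor

### 5.1 Arbitrary Priors

Applied state by state, Theorem 1 bounds the screening gain by $\gamma V^{\rm info}$. Our main result bounds it in terms of $V_s$.

**Theorem 2.** *For every $m<n$, $q\in[0,1)$, and distribution of $C$,*

$$V^{\rm clair}-V^{\rm info}\ \le\ \min\Big\{1-\frac mn,\ \frac{\pi^2}6\gamma\Big\}\,V_s .$$

*No constant smaller than $\gamma$ is valid. In particular, when $q=0$ the constant $1-m/n$ is best possible for every $m<n$.*

Thus the value of flexibility exceeds the information gain by at most $(1-m/n)V_s$. If dynamic pay earns ten times as much as static pay, then one well-informed pay level earns at least nine times as much.

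Without cancellations, the same holds for more elaborate mechanisms. Let $V^{\rm auc}$ be the expected profit of a platform that observes $C$ and then runs an optimal Bayesian incentive compatible, interim individually rational mechanism hiring at most $m$ workers.

**Corollary 1.** *If $q=0$, then $V^{\rm auc}-V^{\rm info}\le(1-m/n)V_s$ for every distribution of $C$.*

### 5.2 Finitely Many Market States

Suppose $C$ takes values $c_1<\dots<c_S$ with probabilities $\mu_1,\dots,\mu_S>0$. Let

$$G_i=\mu_1+\dots+\mu_i,\qquad H(\mu)=\sum_{i=1}^S\frac{\mu_i}{G_i}\le S .$$

**Corollary 2.** *For every $q\in[0,1)$,*

$$V^*\le V^{\rm clair}\le\Big(H(\mu)+1-\frac mn\Big)V_s.$$

*When $q=0$, the bound on $V^{\rm clair}$ is best possible for every $\mu$ and $m<n$. If also $n\ge m+S-1$, the supremum of $V^*/V_s$ is at least $H(\mu)+1-(m+S-1)/n$.*

In DLQ's two-point model, where the global factor is on with probability $\mu_0$, the bound is $2+\mu_0-m/n$. When $q=0$, a platform that must learn from responses comes within $1/n$ of this ratio.

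If we also take the worst case over the probabilities, we can account for cancellations exactly.

**Theorem 3.** *If $C$ takes at most $S$ values, then $V^{\rm clair}\le(S+\gamma)V_s$. The constant is best possible for every $S$, $m<n$, and $q\in[0,1)$. If $m\ge S$, the supremum of $V^*/V_s$ is at least $(1-\frac{S-1}m)(S+\gamma)$. Consequently, over all market sizes,*

$$\sup\frac{V^*}{V_s}=S+\frac{1-\sqrt q}{1+\sqrt q}.$$

Each additional market state adds exactly one to the worst-case ratio. The screening term appears only once.

## 6 Comparing Additive and Multiplicative Global Factors

One might expect these results to hold whenever market states are ordered from cheap to expensive. They do not. Suppose the global factor rescales each worker's surplus, so that reservation wages are $v-\Theta X_i$, where the $X_i>0$ are i.i.d. and $\Theta>0$ is common. Define the four profits as before.

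**Proposition 1.** *For every $S$, $m<n$, and $q\in[0,1)$, there are instances in which $\Theta$ takes $S$ values, $V^{\rm info}/V_s\to S$, and $(V^{\rm clair}-V^{\rm info})/V_s\to S\gamma$.*

Here the gains multiply, and no analogue of Theorem 2 holds. Rescaling preserves a tie between two pay levels in every state, whereas an additive shift breaks it.

## 7 Conclusion and Discussion

When market conditions shift all reservation wages equally, screening adds at most $1-m/n$ times the profit of uninformed static pay, however uncertain the market is. Any larger advantage of dynamic pay must come from information. This supports the emphasis DLQ place on policies that probe briefly and then commit.

Our extremal instances have very dispersed reservation wages, so the ratios are limits rather than forecasts. Two gaps remain. For $q>0$ and arbitrary priors, we have not shown that the best constant in Theorem 2 equals $\gamma$. For fixed $m$, $n$, and $S\ge2$, we bracket the worst case of $V^*/V_s$ without determining it.

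# Appendices

## A Auxiliary Results

### A.1 The Static Pay Curves

**Lemma 1.** *$B$ is strictly increasing and strictly concave, $T$ is strictly decreasing, and $N$ is strictly increasing. Moreover:*

1. *$\log B'(s)$ is a concave function of $\tau=-\log(1-s)$.*
2. *$1/T$ is convex on $[0,1]$.*

*Proof.* We have $B'(s)=n\,\mathbb P(\mathrm{Bin}(n-1,s)\le m-1)$, which is positive and strictly decreasing on $[0,1)$. Together with $B(0)=0$, this gives the first sentence.

The probability in this formula is the probability that the $m$th smallest of $n-1$ independent standard exponentials exceeds $\tau$. That order statistic has a log-concave density, proportional to $(1-e^{-\tau})^{m-1}e^{-(n-m)\tau}$. A log-concave density has a log-concave survival function (Bagnoli and Bergstrom 2005), which proves item 1.

Since $\log B'$ decreases in $\tau$ and $\tau$ is convex in $s$, $\log B'$ is also concave in $s$. Fix $s\in(0,1)$ and put $x=-sB''(s)/B'(s)>0$. Then $B'(y)\le B'(s)e^{x(1-y/s)}$. Integrating over $[0,s]$ gives $sB'(s)/B(s)\ge x/(e^x-1)$. Hence

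$$\Big(\frac1T\Big)''=\frac{B'}{B^2}\Big(x-2+\frac{2sB'}B\Big)\ge\frac{B'}{B^2}\Big(x\coth\frac x2-2\Big)\ge0.\qquad\square$$

For an interval $[a,b]\subseteq[q,1]$ with $a<b$, write

$$\Delta B=B(b)-B(a),\quad \Delta T=T(a)-T(b),\quad k=\frac{\Delta B}{\Delta T}>0,\quad M=T(a)(a+k).$$

**Lemma 2.** *The chord of $1/T$ over $[a,b]$ is $s\mapsto(s+k)/M$, and $M\ge T_0(k+q)$. For any finite partition of $[q,1]$ into intervals, $k$ is nonincreasing from left to right, and*

$$\sum\frac k{k+q}\,\frac{\Delta T}{T_0}\le\gamma. \tag{2}$$

*Proof.* The definition of $k$ gives $T(b)(b+k)=T(a)(a+k)$, which identifies the chord. By convexity, its extension to $s=q$ lies weakly below $1/T_0$. This gives the bound on $M$.

Adjacent chords have the same value $(b+k)/M$ at their common endpoint $b$, and the right one has the weakly larger slope $1/M$. It therefore has the weakly smaller $k$.

Finally, $\sum\Delta T=T_0-m$, and the $\Delta T$-weighted mean of $k$ is

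$$\bar k=\frac{m-qT_0}{T_0-m}=\frac{\rho-q}{1-\rho}.$$

By Jensen's inequality, the sum in (2) is at most $(1-\rho)\bar k/(\bar k+q)=\gamma$. $\square$

### A.2 A Lower Bound on Static Profit

Let $U=v-C$. Let $g(u)$ and $h(u)$ be the optimal dynamic and static profits when $U=u$ is known. Then $V^{\rm clair}=\mathbb Eg(U)$ and $V^{\rm info}=\mathbb Eh(U)$.

**Lemma 3.** *For all $w\le u$,*

$$\mathbb P(U\ge u)\,(u-w)\,N\big(q+(1-q)F(w)\big)\le V_s.$$

*In particular, $\mathbb P(U\ge u)h(u)\le V_s$.*

*Proof.* The static pay $v-u+w$ has margin $u-w\ge0$. When $U\ge u$, it is accepted with probability at least $F(w)$, and $N$ is increasing. $\square$

### A.3 An Upper Bound on Dynamic Profit

When $U=u$ is known, *level* $j$ is the pay $w_j+C$. Write

$$F_j=F(w_j),\qquad s_j=q+(1-q)F_j,\qquad l_j(u)=F_j(u-w_j).$$

Call a level *retained* if it is the unique maximizer of $l_j(u)$ for some $u>w_1$. Levels $1$ and $K$ are retained.

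In the Bellman equation, an optimal offer maximizes $l_j(u-(1-q)d)$, where $d$ is the marginal continuation value of a request. An offer that nobody accepts scores zero in this comparison. So some optimal policy uses only retained levels and offers that nobody accepts. This is DLQ's convex hull filtering. From now on, $j$ ranges over retained levels.

Define

$$\bar g(u)=\max_{\omega\ge0}\Big\{\sum_j\omega_jl_j(u):\ \sum_j\omega_j\min\{s_j,b\}\le B(b)\ \text{ for all }b\in[0,1]\Big\}, \tag{3}$$

$$\tilde h(u)=\max_jT(s_j)\,l_j(u)^+\ \le\ h(u).$$

Since $B$ is concave and increasing, the constraints at $b=s_j$ imply the others. The feasible set is thus a polytope independent of $u$. Both functions are convex and piecewise linear, and both vanish for $u\le w_1$.

For all but finitely many $u>w_1$, the maximizers of $l_j(u)$ and of $T(s_j)l_j(u)$ are unique. Denote their clearing probabilities by $s^\circ(u)$ (myopic) and $s^*(u)$ (static). Both are nondecreasing in $u$, because the slopes $F_j$ and $N(s_j)$ increase with $j$. Since $T$ decreases, $s^*(u)\le s^\circ(u)$.

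**Lemma 4.** *We have $g\le\bar g$. For all but finitely many $u>w_1$,*

$$\bar g'(u)-\tilde h'(u)\le\frac{B(s^\circ(u))-B(s^*(u))}{1-q}.$$

*Proof.* Let $\omega_j$ be the expected number of offers at level $j$ under the optimal policy above. Its profit is $\sum_j\omega_jl_j(u)$. Generate the process from independent uniforms $\xi_1,\dots,\xi_n$, so that offer $i$ clears a request when $\xi_i$ is below its clearing probability. The number of offers that clear a request and have $\xi_i\le b$ is at most $\min\{m,\#\{i:\xi_i\le b\}\}$. Taking expectations shows that $\omega$ is feasible in (3). Hence $g\le\bar g$.

Next we solve (3) for $u>w_1$ outside the exceptional set. Let $\bar l$ be the least nondecreasing concave function on $[0,\infty)$ with $\bar l(0)=0$ and $\bar l(s_j)\ge l_j(u)$. Its kinks $b_1<\dots<b_r$ occur at levels where $\bar l(s_j)=l_j(u)$. The first maximizes $l_j(u)/s_j$, and the last is $s^\circ(u)$. Write $\bar l(s)=\sum_i\beta_i\min\{s,b_i\}$ with $\beta_i>0$. Every feasible $\omega$ satisfies

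$$\sum_j\omega_jl_j(u)\le\sum_j\omega_j\bar l(s_j)\le\sum_i\beta_iB(b_i). \tag{4}$$

Let $Q$ interpolate $B$ linearly at $0,b_1,\dots,b_r$ and be constant afterwards. It is concave, nondecreasing, and at most $B$. Hence $Q(b)=\sum_j\omega_j\min\{s_j,b\}$ for a feasible $\omega$ supported on the kinks. This $\omega$ gives equality throughout (4), so it is optimal. It has $\sum_j\omega_j=T(b_1)$ and $\sum_j\omega_js_j=B(s^\circ)$. Wherever $\bar g$ is differentiable, therefore,

$$\bar g'(u)=\sum_j\omega_jF_j=\frac{B(s^\circ)-qT(b_1)}{1-q}.$$

Static profit equals $B(s_j)\cdot l_j(u)/s_j$ and $B$ increases, so $b_1\le s^*$. Thus $T(b_1)\ge T(s^*)$. Subtracting $\tilde h'(u)=N(s^*)$ completes the proof. $\square$

## B Proofs: Arbitrary Priors

Integrating Lemma 4 and applying Lemma 3 gives

$$V^{\rm clair}-V^{\rm info}\le\mathbb E[\bar g(U)-\tilde h(U)]\le I\,V_s,\qquad I=\int_{w_1}^\infty\frac{B(s^\circ(u))-B(s^*(u))}{(1-q)\,\tilde h(u)}\,du. \tag{5}$$

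The integral $I$ does not depend on the prior. As $u$ increases, $s^*(u)$ rises from $s_1$ to $1$ in finitely many jumps. We first bound the contribution of each jump and then sum the contributions.

### B.1 The Contribution of One Jump

**Lemma 5.** *We have $I\le\sum\Lambda(a,b)$, where the sum is over the jumps of $s^*$ from $a$ to $b$, and*

$$\Lambda(a,b)=\frac{\Delta B}{T(a)}\int_0^1\frac{d\theta}{k+a-\theta(a-q)}.$$

*Proof.* By Tonelli's theorem,

$$I=\int_{s_1}^1B'(y)J(y)\,dy,\qquad J(y)=\int\frac{\mathbf 1\{s^*(u)<y\le s^\circ(u)\}}{(1-q)\tilde h(u)}\,du.$$

Suppose $s^*$ jumps from $a=s_i$ to $b$ at $u=t$, and fix $y\in(a,b]$. Let $j$ be the smallest retained level with $s_j\ge y$. Then $a<s_j\le b$. Let $u_0\le t$ be the point at which level $j$ becomes myopically optimal. Up to finitely many points, the indicator in $J(y)$ is that of $(u_0,t)$.

We have $l_j(u_0)\ge l_i(u_0)$ and $T(s_j)l_j(t)\le\tilde h(t)=T(a)l_i(t)$. Therefore

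$$(F_j-F_i)(t-u_0)\le l_j(t)-l_i(t)\le\tilde h(t)\Big(\frac1{T(s_j)}-\frac1{T(a)}\Big)\le\tilde h(t)\,\frac{s_j-a}M,$$

where the last step uses the convexity of $1/T$. It follows that $t-u_0\le(1-q)\tilde h(t)/M$.

Substitute $u=t-\theta(1-q)\tilde h(t)/M$, so that $\theta\in[0,1]$. The static profit of level $i$ gives

$$\tilde h(u)\ge\tilde h(t)-N(a)(t-u)=\frac{\tilde h(t)\,T(a)}M\big(k+a-\theta(a-q)\big).$$

The right side is positive for all $\theta\in[0,1]$. Hence $J(y)\le\Lambda(a,b)/\Delta B$. Integrating against $B'(y)$ over $(a,b]$ proves the lemma. $\square$

The integral in $\Lambda$ is the average of $1/(k+\sigma)$ over $\sigma\in[q,a]$. Averaging over $[0,a]$ instead can only increase it. Thus

$$\Lambda(a,b)\le\frac{\Delta B}{B(a)}\log\frac{k+a}k=\frac{\Delta B}{B(a)}\log\frac{B(b)\,(b-a)}{b\,\Delta B}=:\Lambda_0(a,b). \tag{6}$$

The last expression is defined and positive for all $0<a<b\le1$.

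### B.2 Summing over Jumps

Let $P(1)=0$, and for $0<s<1$ let

$$P(s)=\Lambda_0(s,1)=\frac{m-B(s)}{B(s)}\log\frac{m(1-s)}{m-B(s)}.$$

Since $B(s)\sim ns$ as $s\to0$, we have $P(0+)=1-m/n$.

**Lemma 6.** *For $0<a<b\le1$, $\Lambda_0(a,b)\le P(a)-P(b)$.*

*Proof.* For $b=1$ this is an equality, so let $b<1$. We compare $B$ with a curve of the form that arises for a single request. We use

$$Z(x)=\frac x{1-e^{-x}}=\frac x2+\frac x2\coth\frac x2 .$$

This function is increasing on $(0,\infty)$. It is convex because $(y\coth y)''=2(y\coth y-1)/\sinh^2y\ge0$.

*Step 1: Fit the comparison curve.* By Lemma 1, $1<B(b)/B(a)<b/a$. The ratio $(1-(1-b)^\beta)/(1-(1-a)^\beta)$ equals $b/a$ at $\beta=1$ and tends to $1$ as $\beta\to\infty$. So there are $\beta>1$ and $A>0$ such that

$$\hat B(s)=A\big(1-(1-s)^\beta\big)$$

agrees with $B$ at $0$, $a$, and $b$.

By Rolle's theorem, $\log B'-\log\hat B'$ vanishes somewhere in $(0,a)$ and somewhere in $(a,b)$. By Lemma 1, it is concave in $\tau=-\log(1-s)$, since $\log\hat B'$ is affine in $\tau$. Hence $B'\le\hat B'$ on $[b,1)$, which gives $m=B(1)\le\hat B(1)=A$.

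*Step 2: Replace $m$ by $A$.* For $s\in\{a,b\}$ and $\lambda\in[1/A,1/m]$, put

$$\tau_s=-\log(1-s),\qquad \eta_s=-\log(1-\lambda B(s)),\qquad P_s(\lambda)=\frac{\eta_s-\tau_s}{e^{\eta_s}-1}.$$

Then $P_s(1/m)=P(s)$, and $\eta_s=\beta\tau_s$ at $\lambda=1/A$. Differentiating gives

$$\frac{d\log\eta_s}{d\log\lambda}=\frac{e^{\eta_s}-1}{\eta_s},\qquad \frac{dP_s}{d\log\lambda}=1-\Big(1-\frac{\tau_s}{\eta_s}\Big)Z(\eta_s).$$

Since $\eta_b>\eta_a$, the first identity shows that $\eta_b/\eta_a$ increases with $\lambda$. Therefore $\tau_b/\eta_b\le\tau_a/\eta_a<1$ throughout the range. The second identity then shows that $P_a-P_b$ is nondecreasing in $\lambda$. It remains to prove that $\Lambda_0(a,b)\le P_a(1/A)-P_b(1/A)$.

*Step 3: Evaluate on the comparison curve.* Put $\theta=1/\beta$, $\alpha=\beta\tau_a$, $z=\beta\tau_b$, and $\delta=z-\alpha$. Let

$$X=\frac{\Delta B}{B(a)}=\frac{1-e^{-\delta}}{e^\alpha-1}.$$

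We have $XZ(\delta)=\delta/(e^\alpha-1)$ and $XZ(z)=z/(e^\alpha-1)-z/(e^z-1)$. Hence

$$P_a(1/A)-P_b(1/A)=(1-\theta)\Big(\frac\alpha{e^\alpha-1}-\frac z{e^z-1}\Big)=(1-\theta)X\big(Z(z)-Z(\delta)\big).$$

On the other hand, $B(b)/\Delta B=(e^z-1)/(e^\delta-1)$ and $(b-a)/b=(e^{\theta\delta}-1)/(e^{\theta z}-1)$. So

$$\Lambda_0(a,b)=X\Big[\log\frac{e^x-1}{e^{\theta x}-1}\Big]_{x=\delta}^{x=z}=X\int_\delta^z\frac{Z(x)-Z(\theta x)}x\,dx .$$

By convexity, the integrand is at most $(1-\theta)Z'(x)$. This proves the lemma. $\square$

### B.3 Proofs of Theorem 2 and Corollary 1

*Proof of Theorem 2.* Lemma 6 implies that $P$ is decreasing. By Lemma 5, (6), and Lemma 6, the sum over jumps telescopes:

$$I\le P(s_1)\le P(0+)=1-\frac mn.$$

For the second bound, observe that $T(a)(k+a-\theta(a-q))$ is affine in $\theta$. It equals $M\ge T_0(k+q)$ at $\theta=0$, and $T(a)(k+q)$ at $\theta=1$. Therefore

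$$\Lambda(a,b)\le\frac k{k+q}\,\frac{\Delta T}{T_0}\,\psi\Big(\frac{T(a)}{T_0}\Big),\qquad \psi(x)=\int_0^1\frac{d\theta}{1-\theta+\theta x}=\frac{-\log x}{1-x},$$

with $\psi(1)=1$. The function $\psi$ is decreasing and $\int_0^1\psi=\pi^2/6$.

Add the corresponding nonnegative term for $[q,s_1]$, so that the intervals partition $[q,1]$. From left to right, $k/(k+q)$ is nonincreasing and $\psi(T(a)/T_0)$ is increasing. Chebyshev's sum inequality with weights $\Delta T$, followed by (2), gives

$$I\le\gamma\sum\frac{\Delta T}{T_0-m}\,\psi\Big(\frac{T(a)}{T_0}\Big)\le\frac\gamma{1-\rho}\int_\rho^1\psi\le\frac{\pi^2}6\gamma .$$

Both upper bounds now follow from (5). The instance in Appendix C.2 with $S=1$ shows that no constant below $\gamma$ is valid. $\square$

*Proof of Corollary 1.* We use Myerson's theorem in quantile form (Myerson 1981, Bulow and Roberts 1989; see Elkind 2007 for finite supports). It states that the optimal mechanism hiring at most $m$ of $n$ i.i.d. workers earns

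$$n\int_0^1\bar l'(s)\,\mathbb P(\mathrm{Bin}(n-1,s)\le m-1)\,ds.$$

Here $\bar l$ is the least nondecreasing concave majorant of the origin and the points $(F(w),F(w)(u-w))$.

When $q=0$, this is the function $\bar l$ in Lemma 4, because discarded levels are not vertices of the majorant. The displayed profit equals $\sum_i\beta_iB(b_i)=\bar g(u)$. Hence $V^{\rm auc}=\mathbb E\bar g(U)$, and (5) applies with $I\le1-m/n$. $\square$

## C Proofs: Finitely Many Market States

### C.1 Upper Bounds

Let $u_i=v-c_i$, so that $G_i=\mathbb P(U\ge u_i)$. Lemma 3 gives $h(u_i)\le V_s/G_i$, and hence $V^{\rm info}\le H(\mu)V_s$. Together with Theorem 2, this proves the upper bound in Corollary 2.

We turn to Theorem 3. States with $u_i\le w_1$ contribute nothing. Let $u_1>\dots>u_r$ be the others, and choose any $u_{r+1}<w_1$. Summation by parts gives

$$V^{\rm clair}\le\sum_{i=1}^rG_i\big(\bar g(u_i)-\bar g(u_{i+1})\big). \tag{7}$$

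Fix $i$, and set $a=q+(1-q)F(u_{i+1})$ and $b=q+(1-q)F(u_i)$. Let $\omega$ be optimal in (3) at $u_i$. It uses only levels with $w_j\le u_i$, and hence with $s_j\le b$. Deleting its levels with $w_j>u_{i+1}$ leaves a feasible solution, which we use at $u_{i+1}$. By Lemma 3,

$$G_i\big(\bar g(u_i)-\bar g(u_{i+1})\big)\le G_i\sum_j\omega_jF_j\big(u_i-\max\{w_j,u_{i+1}\}\big)\le V_s\sum_j\omega_j\frac{F_j}{N(\max\{s_j,a\})}.$$

The last fraction equals $1/T(s_j)$ if $s_j\ge a$. If $s_j<a$, it equals $(s_j-q)/((a-q)T(a))$, which is at most $s_j/B(a)$.

If $a=b$, the last sum is therefore at most $1$ by (3). If $a<b$, the convexity of $1/T$ and Lemma 2 bound the fraction in both cases by

$$\frac1M\Big(\min\{s_j,b\}+k\,\frac{\min\{s_j,a\}}a\Big).$$

When $a=0$, we read $\min\{s_j,a\}/a$ as $1$ and use $\sum_j\omega_j\le n=T(0)$, which follows from (3). The sum is thus at most

$$\frac{B(b)+kT(a)}M=1+\frac{k\,\Delta T}M\le1+\frac k{k+q}\,\frac{\Delta T}{T_0}.$$

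The intervals $[a,b]$ for different $i$ have disjoint interiors. Completing them to a partition of $[q,1]$ and applying (2) in (7) gives $V^{\rm clair}\le(S+\gamma)V_s$.

### C.2 Extremal Instances

Fix $\mu$ and let $\varepsilon\to0$. Put

$$L=\frac1{\varepsilon T_0},\qquad d_i=\frac1{mG_i},\qquad v=L+d_1,\qquad c_i=d_1-d_i .$$

Let the individual factor be $0$ with probability $\varepsilon$ and $L$ otherwise. In state $i$, the *high* pay $L+c_i$ is always accepted and has margin $d_i$. The *low* pay $c_i$ earns $\varepsilon(L+d_i)\to1/T_0$ per offer.

*Static profit.* A pay below $L$ earns at most $\varepsilon T_0v=1+o(1)$. A pay in $[L+c_i,L+c_{i+1})$, with $c_{S+1}=\infty$, earns at most $d_i(mG_i+\varepsilon T_0)=1+o(1)$. The pay $L+c_S$ earns $1$. Hence $V_s\to1$. Similarly, $h(u_i)\to\max\{1,1/G_i\}=1/G_i$, so $V^{\rm info}\to H(\mu)$.

*Clairvoyant profit.* In state $i$, use the following two-phase policy: offer the low pay while workers outnumber requests, then offer the high pay.

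Let $\nu$ be the number of low offers when all of them are rejected. Let $Y_m$ be the number of non-cancellations before the $m$th cancellation in an infinite sequence of rejections, with $Y_m=\infty$ if $q=0$. Then $T_0=\mathbb E\min\{m+Y_m,n\}$. By Wald's identity,

$$(1-q)\,\mathbb E\nu=\mathbb E\min\{Y_m,n-m\}=T_0-m .$$

An expected $q\,\mathbb E\nu$ requests cancel during the first phase. The policy's profit therefore tends to

$$\frac{\mathbb E\nu}{T_0}+d_i(m-q\,\mathbb E\nu)=\frac1{G_i}+\frac{T_0-m}{1-q}\Big(\frac1{T_0}-\frac q{mG_i}\Big). \tag{8}$$

The second term on the right equals $\gamma$ if $i=S$ or if $q=0$.

When $q=0$, this gives $V^{\rm clair}\ge H(\mu)+\gamma-o(1)$, as Corollary 2 requires. For any $q$, using static pay in states $i<S$ gives $V^{\rm clair}\ge H(\mu)+\mu_S\gamma-o(1)$. Now take $\mu_i\propto R^i$ and let $R\to\infty$ after $\varepsilon\to0$. Then $H(\mu)\to S$ and $\mu_S\to1$, so the constant $S+\gamma$ is best possible.

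*Learning without cancellations.* Let $q=0$ and $n\ge m+S-1$. Offer $c_S$ to the first $n-m-S+1$ workers. Each such offer earns $1/n+o(1)$ in every state. Then offer $L+c_1,L+c_2,\dots$ in turn, and keep the first pay that is accepted.

With probability tending to one, all workers have individual factor $L$. In that event, the second stage serves all $m$ requests at margin $d_i$ in state $i$. No offer has a negative margin, so

$$V^*\ge H(\mu)+\frac{n-m-S+1}n-o(1).$$

This completes the proof of Corollary 2.

*Learning with cancellations.* Let $m'=m-S+1\ge1$. Offer $L+c_1,\dots,L+c_{S-1}$ in turn, and keep the first pay that is accepted. In a state $i<S$, this earns at least $m'd_i-o(1)$.

If all these offers are rejected, apply the two-phase policy of state $S$ to $m'$ of the remaining requests and the $n-S+1$ remaining workers. As in (8), its profit in state $S$ tends to

$$\frac{m'}m+\frac{\mathbb E\min\{Y_{m'},n-m\}}{1-q}\Big(\frac1{T_0}-\frac qm\Big).$$

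The variable $Y_j$ is a sum of $j$ i.i.d. nonnegative terms. So $\mathbb E\min\{Y_j,n-m\}$ is concave in $j$ and vanishes at $j=0$, and the displayed profit is at least $(m'/m)(1+\gamma)$. Thus

$$V^*\ge\frac{m'}m\big(H(\mu)+\mu_S\gamma\big)-o(1).$$

The same choice of $\mu$ as above gives the lower bound in Theorem 3.

*Supremum over market sizes.* By (1),

$$\gamma=\frac{1+q-\rho-q/\rho}{1-q}\le\frac{1-\sqrt q}{1+\sqrt q}.$$

Let $m\to\infty$ with $m/n\to\sqrt q$. If $q>0$, the law of large numbers gives $T_0/n\to1$, so $\rho\to\sqrt q$. If $q=0$, then $\gamma=1-m/n\to1$. In both cases $\gamma$ approaches its upper bound and $m'/m\to1$. This completes the proof of Theorem 3. Theorem 1 is the case $S=1$. $\square$

### C.3 Proof of Proposition 1

Let $X_i=1/(\varepsilon T_0)$ with probability $\varepsilon$ and $X_i=1/m$ otherwise, where $\varepsilon<m/T_0$. Let $\Theta=1/\mu_i$ with probability $\mu_i\propto R^i$, for $i=1,\dots,S$. Take $v$ large enough that all reservation wages are nonnegative.

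The margins in state $i$ are those of Appendix C.2 with $S=1$, multiplied by $1/\mu_i$. Informed static profit in that state is $1/\mu_i$. By (8) and Theorem 1, clairvoyant profit is $(1+\gamma+o(1))/\mu_i$ as $\varepsilon\to0$, uniformly in $R$. Hence $V^{\rm info}=S$ and $V^{\rm clair}\to S(1+\gamma)$.

Consider any static pay with positive profit, and let $i$ be the last state in which it can be accepted. Its margin is at most $1/(\mu_i\varepsilon T_0)$. State $i$ contributes at most $1$ to its expected profit. The earlier states contribute at most $mG_{i-1}/(\mu_i\varepsilon T_0)$, where $G_0=0$, and this tends to zero as $R\to\infty$. Also $V_s\ge V^{\rm info}/S=1$. Letting $R\to\infty$ and then $\varepsilon\to0$ gives $V_s\to1$ and proves the proposition. $\square$
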